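\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\barY}{\bar{\mathcal{Y}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hatprob}{\hat{\mathbb{P}}}
\newcommand{\hatV}{\hat{V}}
\newcommand{\hatQ}{\hat{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning under General Utility Functions:\\ A Short Proof of the Regret and Sample Complexity Bounds}
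\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xu studied episodic reinforcement learning (RL) for an agent who maximizes the expected value of a $\kappa$-Lipschitz utility of her cumulative reward. Their algorithms run value iteration on a grid of cumulative rewards. Their analysis passes through a discretized environment and then transfers the guarantees back.

We give a short direct proof for the same algorithms. Whatever the data, the computed tables are restrictions of $\kappa$-Lipschitz functions, so a telescoping identity and one concentration lemma suffice. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, we obtain regret $\tilde{\calO}(\kappa\sqrt{H^3S^2AT})$ for arbitrary reward distributions on $[0,1]$. Our bound implies the regret theorem of Wu and Xu at every mesh size, once a factor $\kappa$ dropped in their derivation is restored. In particular, it implies the theorem as printed when the utility is normalized to $\kappa=1$. The same lemmas prove their simulator theorem, with the sample complexity improved from $\tilde{\calO}(H^7SA\kappa^2/\epsilon^2)$ to $\tilde{\calO}(H^5SA\kappa^2/\epsilon^2)$.
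\end{abstract}

\section{Introduction}

An agent who cares about risk may evaluate a policy by the expected utility of its total reward. Her best action then depends on how much she has already earned, and dynamic programming becomes available once this amount is added to the state. The new coordinate is continuous, so an implementable algorithm rounds it to a grid.

Wu and Xu \cite{WX} analyzed two such algorithms. Their main result \cite[Theorem 4]{WX} bounds the regret of an optimistic method, VIGU-UCB. A companion result \cite[Theorem 3]{WX} bounds the error of a method that uses a simulator, VIGU. Two difficulties account for most of the length of their proofs. First, the value function of the learned policy can be discontinuous in the cumulative reward, which makes rounding errors hard to propagate. Second, on a grid of mesh $\epsilon_o$ a transition has about $S/\epsilon_o$ outcomes, and the regret analysis controls each of them by Bernstein's inequality.

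\paragraph{Our Work and Contributions.}
We prove both upper bounds without meeting either difficulty. The argument rests on three observations.
\begin{enumerate}[(i)]
\item The recursion run by the algorithms makes sense between grid points, and its solution is $\kappa$-Lipschitz because the bonus does not depend on the cumulative reward. We telescope this solution along the real trajectory. No discretized environment, regularity of policy values, or conversion of regret is then needed.
\item Against Lipschitz functions, a one-dimensional reward law is learned at rate $n^{-1/2}$ regardless of the mesh. The estimation error is therefore small uniformly over all functions that the algorithm can produce. This replaces the Bernstein step and its $(1+1/H)$ recursion.
\item Uniformity costs a factor $\sqrt S$, but the bound in \cite{WX} already allows for it. By the arithmetic--geometric mean inequality, its two mesh-dependent terms absorb this cost for every $\epsilon_o$.
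\end{enumerate}
The only external results used are the McDiarmid and Azuma--Hoeffding inequalities. One term of the printed regret bound in \cite{WX} lacks a factor $\kappa$ that is present in its derivation. We prove the bound with that factor, and also without it unless $\kappa$ is large; Remark \ref{rem:kappa} gives the exact scope. The lower bounds of \cite{WX} are separate results and are not treated here.

\paragraph{Related Work.}
The enlargement of the state space goes back to Kreps \cite{Kreps}; see also B\"auerle and Rieder \cite{BR}. Our telescoping identity is a standard form of the simulation lemma \cite{KS}. Optimism through a bonus that covers only the optimal value function comes from Azar, Osband and Munos \cite{AOM} and is also used in \cite{WX}. Uniform $\ell_1$ control of the transitions, followed by a sum over visit counts, is the method of Jaksch, Ortner and Auer \cite{JOA}. Concentration against Lipschitz test functions has been used for RL in metric spaces, for example by Sinclair et al.\ \cite{Sinclair}. Our contribution is to combine these tools into a direct analysis of the grid algorithms.

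The closest regret analyses concern static risk measures. Bastani et al.\ \cite{Bastani} also control the transition probabilities and the reward distribution functions uniformly. They study a different algorithm, assume a planning oracle, compare true, empirical and optimistic models, and obtain a bound of order $S^{3/2}$. Wang, Kallus and Sun \cite{WKS} obtain the optimal order $\sqrt S$ for conditional value at risk when the reward laws are known; see \cite{WLKS,Chen} for extensions. Their proof retains the Bernstein transition correction and handles the grid by a separate comparison with a discretized model. Both steps are absent here.

With a simulator and deterministic costs, Ch\'avez and Li \cite{CL} obtain a sample complexity of order $H^4$, which is sharper than ours, by variance-based concentration. They too use independence across stages and Lipschitz continuity of empirical value functions. We include the simulator theorem because it follows in a few lines and covers unknown random rewards.

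\medskip
Section \ref{sec:setup} contains the model and the two lemmas. Section \ref{sec:sim} treats the simulator, and Section \ref{sec:regret}, which does not depend on it, proves the regret bound.

\section{Problem Set-up and Preliminary Analysis}\label{sec:setup}

\subsection{The Model on the Enlarged State Space}

The state and action spaces $\calS,\calA$ have $S$ and $A$ elements, and $[H]=\{1,\dots,H\}$. Taking action $a$ in state $s$ at time $h\in[H]$ produces a reward $r\sim R_h(\cdot|s,a)$ in $[0,1]$ and, independently, a next state $s'\sim\prob^S_h(\cdot|s,a)$. Both laws are unknown. The utility $U:[0,H]\to\mathbb{R}$ is nondecreasing and $\kappa$-Lipschitz with $U(0)=0$. Its values thus lie in $[0,B]$, where
\[
B:=H\kappa .
\]
The cumulative reward $y_h\in\calY_h:=[0,h-1]$ follows $y_1=0$ and $y_{h+1}=y_h+r_h$. For a function $W$ on $\calS\times\calY_{h+1}$, write
\[
\prob_hW(s,y,a):=\E\,W(s',y+r),
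\]
with $(s',r)$ drawn as above. For a policy $\pi$, possibly history-dependent, let $V_h^\pi(s,y)$ be the expectation of $U(y_{H+1})$ when $\pi$ is started from $(s,y)$ at time $h$.

Let $W_h,\dots,W_{H+1}$ be bounded measurable functions with $W_{H+1}(s,y)=U(y)$. Since $\prob_tW_{t+1}(s_t,y_t,a_t)$ is the conditional mean of $W_{t+1}(s_{t+1},y_{t+1})$, telescoping gives
\begin{equation}\label{eq:tel}
W_h(s,y)-V_h^\pi(s,y)=\E^\pi\sum_{t=h}^H\Big[W_t(s_t,y_t)-\prob_tW_{t+1}(s_t,y_t,a_t)\Big].
\end{equation}
Define $V^*_{H+1}=U$ and $V_h^*(s,y)=\max_a\prob_hV^*_{h+1}(s,y,a)$. For $W=V^*$ the summands in \eqref{eq:tel} are nonnegative, and they vanish under a policy that picks maximizing actions. Hence $V^*$ is the optimal value function, and that policy attains it.

\subsection{Value Iteration on and off the Grid}\label{sec:grid}

Fix $\epsilon_o\in(0,1]$ and put $\barY_h=\epsilon_o\mathbb{Z}\cap\calY_h$, so that $|\barY_h|\le H/\epsilon_o$ for $h\in[H]$. Projection from $\calY_h$ to the nearest point of $\barY_h$, with ties resolved downwards, moves a point by at most $\epsilon_o$. Let $\bar r$ denote the projection of $r\in[0,1]$ to $\barY_2$.

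Given $n\ge1$ samples $(s^i,r^i)$ at $(h,s,a)$, the algorithms of \cite{WX} use the product of the empirical laws of the next state and the rounded reward:
\begin{equation}\label{eq:emp}
\hatprob_h^nW(s,y,a):=\frac1{n^2}\sum_{i,j=1}^nW(s^i,y+\bar r^j).
\end{equation}
Starting from $\hatV_{H+1}=U$, both compute
\begin{equation}\label{eq:vi}
\hatQ_h(s,y,a)=\min\big\{\hatprob^n_h\hatV_{h+1}(s,y,a)+b,\ B\big\},\qquad
\hatV_h(s,y)=\max_a\hatQ_h(s,y,a),
\end{equation}
with $\hatQ_h(s,y,a)=B$ if $n=0$. The sample size $n$ and the bonus $b\ge0$ may depend on $(h,s,a)$, but not on $y$.

The algorithms evaluate \eqref{eq:vi} only for $y\in\barY_h$. \emph{We let \eqref{eq:vi} define $\hatQ_h$ and $\hatV_h$ for all $y\in\calY_h$.} Because $\barY_h+\barY_2\subseteq\barY_{h+1}$, this does not change the values on the grid.

A grid policy $\hat\pi=\{\hat\pi_h:\calS\times\barY_h\to\calA\}$ is executed by playing $a_h=\hat\pi_h(s_h,z_h)$ for a grid point $z_h$ near $y_h$. Two look-up rules occur in \cite{WX}, each satisfying $|z_h-y_h|\le\rho$:
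\begin{equation}\label{eq:rules}
\begin{aligned}
\Gamma(\hat\pi):&\quad z_h=\text{the projection of $y_h$ to $\barY_h$}, &\qquad \rho&=\epsilon_o;\\
\Sigma(\hat\pi):&\quad z_h=\bar r_1+\dots+\bar r_{h-1}, & \rho&=H\epsilon_o.
\end{aligned}
\end{equation}

Let $\calL_h$ be the class of functions $\calS\times\calY_h\to[0,B]$ that are $\kappa$-Lipschitz in the second argument.

\begin{lemma}[Lipschitz Iterates]\label{lem:lip}
For any data, $V_h^*$, $\hatV_h$ and $\hatQ_h(\cdot,\cdot,a)$ belong to $\calL_h$. If $a$ maximizes $\hatQ_h(s,z,\cdot)$, then
\begin{equation}\label{eq:greedy}
\hatV_h(s,y)\le\hatQ_h(s,y,a)+2\kappa|y-z|\qquad\text{for all }y\in\calY_h.
\end{equation}
\end{lemma}

\begin{proof}
We have $U\in\calL_{H+1}$. The operators $\prob_h$ and $\hatprob^n_h$ average translates of a function with weights that do not depend on $y$, so for each action they map $\calL_{h+1}$ into $\calL_h$. Adding $b$ and truncating at $B$ preserves $\calL_h$, and so does maximizing over actions. Backward induction gives the first claim. For the second,
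\[
\hatV_h(s,y)\le\hatV_h(s,z)+\kappa|y-z|=\hatQ_h(s,z,a)+\kappa|y-z|\le\hatQ_h(s,y,a)+2\kappa|y-z|.\qedhere
\]
\end{proof}

For $V^*$ this induction is that of \cite[Theorem 2]{WX}. The point here is that it applies equally to the optimistic iterates.

\subsection{One-step Estimation Error}

We use the following two inequalities, each valid for every $\iota>0$ with probability at least $1-e^{-\iota}$; see \cite{McD}.
\begin{itemize}
\item \emph{McDiarmid.} If $G$ is a function of $m$ independent variables, and changing any one of them changes $G$ by at most $c$, then $G\le\E G+c\sqrt{m\iota/2}$.
\item \emph{Azuma--Hoeffding.} If $(\calF_k)$ is a filtration and $D_k\in[-c,c]$ is $\calF_{k+1}$-measurable, then $\sum_{k=1}^K\E[D_k|\calF_k]\le\sum_{k=1}^KD_k+c\sqrt{2K\iota}$.
\end{itemize}

\begin{lemma}[Concentration]\label{lem:conc}
Fix $(h,s,a)$, $n\ge1$ and $\iota>0$, and form $\hatprob_h^n$ from $n$ independent samples.
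\begin{enumerate}[(a)]
\item For fixed $W\in\calL_{h+1}$ and $y\in\calY_h$, with probability at least $1-2e^{-\iota}$,
\[
\big|(\hatprob^n_h-\prob_h)W(s,y,a)\big|\le B\sqrt{\iota/n}+\kappa\epsilon_o.
\]
\item With probability at least $1-e^{-\iota}$, for all $W\in\calL_{h+1}$ and $y\in\calY_h$ simultaneously,
\[
(\hatprob^n_h-\prob_h)W(s,y,a)\le B\sqrt{S/n}+B\sqrt{\iota/n}+\kappa\epsilon_o.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f(s',r)=W(s',y+r)$ lies in $\calL_2$. Replacing $\bar r^j$ by $r^j$ changes \eqref{eq:emp} by at most $\kappa\epsilon_o$, so it is enough to bound
\[
Z_f=\frac1{n^2}\sum_{i,j}f(s^i,r^j)-\E f(s',r)\qquad\text{and}\qquad Z=\sup_{f\in\calL_2}Z_f.
\]
Each is a continuous function of the $2n$ independent variables $s^i,r^j$, and changes by at most $B/n$ when one of them changes. McDiarmid's inequality therefore applies with deviation $B\sqrt{\iota/n}$. Applied to $\pm Z_f$, which have mean zero, it gives (a).

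For (b) it remains to show that $\E Z\le B\sqrt{S/n}$. Let $q,\hat q$ be the true and empirical laws of $s'$, and let $F,\hat F$ be the true and empirical distribution functions of $r$. Replacing first $\hat q$ by $q$ and then $\hat F$ by $F$, we get
\[
Z\le\frac B2\sum_{s'}|\hat q(s')-q(s')|+\kappa\int_0^1|\hat F(r)-F(r)|\,{\rm d}r.
\]
The first term uses $|f-B/2|\le B/2$. The second uses integration by parts and $|\partial_rf|\le\kappa$. An empirical frequency with mean $u$ has standard deviation $\sqrt{u(1-u)/n}$. Hence, by the Cauchy--Schwarz inequality and $\kappa\le B$,
\[
\E Z\le\frac B2\sum_{s'}\sqrt{\frac{q(s')}n}+\frac{\kappa}{2\sqrt n}\le B\sqrt{\frac Sn}.\qedhere
\]
\end{proof}

\section{Finite Sample Analysis with a Simulator}\label{sec:sim}

\subsection{The VIGU Algorithm and Its Guarantee}

VIGU \cite[Algorithm 1]{WX} draws $n$ independent samples at every $(h,s,a)$ and solves \eqref{eq:vi} with $b=0$, in which case the truncation is inactive. It returns $\Gamma(\hat\pi)$, where $\hat\pi$ is greedy for $\hatQ$ on the grid.

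\begin{theorem}\label{thm:sim}
Let $p\in(0,1)$ and $\iota_1=\log\frac{4H^2SA}{p\epsilon_o}$. With probability at least $1-p$, for all $h\in[H]$,
\[
\sup_{s\in\calS,\,y\in\calY_h}\big|V_h^*(s,y)-V_h^{\Gamma(\hat\pi)}(s,y)\big|\le2H^2\kappa\sqrt{\frac{\iota_1}n}+8H\kappa\epsilon_o.
\]
\end{theorem}

This is \cite[Theorem 3]{WX} with $H^2$ in place of $H^3$. For $0<\epsilon\le B$, the choices $\epsilon_o=\epsilon/(16H\kappa)$ and $n=\lceil16H^4\kappa^2\iota_1/\epsilon^2\rceil$ give an $\epsilon$-optimal policy from $HSAn=\calO(H^5SA\kappa^2\iota_1/\epsilon^2)$ samples.

\subsection{Proof of Theorem \ref{thm:sim}}

\begin{proof}
The function $\hatV_{h+1}$ depends only on samples for times after $h$. Conditioning on these, we may apply Lemma \ref{lem:conc}(a) with $W=\hatV_{h+1}$ and $\iota=\iota_1$. By a union bound, with probability at least $1-p$ its conclusion holds at all of the at most $H^2SA/\epsilon_o$ tuples $(h,s,y,a)$ with $y\in\barY_h$. Since $\hatQ_h-\prob_h\hatV_{h+1}$ is $2\kappa$-Lipschitz in $y$, we then have
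\[
|\hatQ_h-\prob_h\hatV_{h+1}|\le\delta:=B\sqrt{\iota_1/n}+3\kappa\epsilon_o\qquad\text{on }\calS\times\calY_h\times\calA.
\]
Take $W=\hatV$ in \eqref{eq:tel}. Under an optimal policy every summand is at least $-\delta$, because $\hatV_t\ge\hatQ_t$. Under $\Gamma(\hat\pi)$ every summand is at most $\delta+2\kappa\epsilon_o$, by \eqref{eq:greedy}. Subtracting the two identities gives $0\le V_h^*-V_h^{\Gamma(\hat\pi)}\le H(2\delta+2\kappa\epsilon_o)$.
\end{proof}

\section{Regret Analysis without a Simulator}\label{sec:regret}

\subsection{The VIGU-UCB Algorithm}

The agent now plays $K$ episodes, or $T=HK$ steps, from initial states $s_1^k$ supplied by the environment. Fix $p\in(0,1)$ and set
\[
\iota_2=\log\frac{16H^2SAK}{p\epsilon_o}.
\]
Let $N_h^k(s,a)$ count the visits to $(s,a)$ at time $h$ before episode $k$. In episode $k$, VIGU-UCB \cite[Algorithm 2]{WX} solves \eqref{eq:vi} with the samples from those visits, using\footnote{We correct evident slips in the printed pseudocode. The ratio in $\iota_2$ is inverted there, which makes $\iota_2$ negative. The backward pass starts at $H$, the reward histogram at $(s,a)$ uses only visits to $(s,a)$, and unvisited pairs have value $B$.}
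\[
n=N_h^k(s,a),\qquad b=B\sqrt{\iota_2/n}.
\]
Call the solution $\hatQ^k,\hatV^k$, and let $\pi^k$ be a greedy grid policy. The statement of \cite[Theorem 4]{WX} has the agent execute $\Gamma(\pi^k)$, while the pseudocode executes $\Sigma(\pi^k)$. We allow either rule, denote the executed policy by $\tilde\pi^k$, and define
\[
\Regret(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k,0)-V_1^{\tilde\pi^k}(s_1^k,0)\Big).
\]

\subsection{Theoretical Analysis of VIGU-UCB}

\begin{theorem}\label{thm:regret}
For arbitrary reward distributions on $[0,1]$ and either rule in \eqref{eq:rules}, with probability at least $1-p$,
\[
\Regret(K)\le\kappa\sqrt{H^3SAT}\,\big(8\sqrt{\iota_2}+3\sqrt S\big)+2\kappa T(\epsilon_o+\rho).
\]
In particular, $\epsilon_o=T^{-1/2}$ gives $\Regret(K)=\calO\big(\kappa\sqrt{H^3SAT(S+\iota_2)}\big)$.
\end{theorem}

Refining the grid thus costs only a logarithm in the regret. The bound in \cite{WX} is expressed through the constants of the following assumption, which Theorem \ref{thm:regret} does not need.

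\begin{assumption}\label{ass}
Every reward distribution has a density on $[0,1]$ that is $\lambda$-Lipschitz and at most $\eta$. Necessarily $\eta\ge1$.
\end{assumption}

\begin{corollary}[The Regret Theorem of Wu and Xu]\label{cor}
Under Assumption \ref{ass}, put $\theta=\kappa/(H(\lambda+\eta)\iota_2^2)$. With probability at least $1-p$,
\begin{equation}\label{eq:WX1}
\Regret(K)=\calO\Big(\sqrt{H^3SAT\kappa^2\iota_2}+\theta\,\frac{H^3S^2A\iota_2^2}{\epsilon_o}+HT\kappa(\lambda+\eta)\epsilon_o\Big).
\end{equation}
If $\epsilon_o=\Theta\big(\sqrt{H^2S^2A/(T\kappa(\lambda+\eta))}\big)$, then on the same event
\begin{equation}\label{eq:WX2}
\Regret(K)=\calO\Big(\sqrt{H^3SAT\kappa^2\iota_2}+(1+\sqrt\theta)\sqrt{H^4S^2AT\kappa(\lambda+\eta)\iota_2^2}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Let $u$ and $v$ be the last two terms in \eqref{eq:WX1}. Then $\kappa\sqrt{H^3S^2AT}=\sqrt{uv}$ and $2\kappa T(\epsilon_o+\rho)\le4v$. So Theorem \ref{thm:regret} and $\sqrt{uv}\le(u+v)/2$ give \eqref{eq:WX1}. For \eqref{eq:WX2}, note that $uv=\theta H^4S^2AT\kappa(\lambda+\eta)\iota_2^2$, and that $v^2=\Theta(H^4S^2AT\kappa(\lambda+\eta))$ at the stated mesh.
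\end{proof}

A mesh larger than $1$ requires no argument, since then $\Regret(K)\le KB\le v$.

\begin{remark}[The Factor $\kappa$]\label{rem:kappa}
Whenever $\kappa\le H(\lambda+\eta)\iota_2^2$ we have $\theta\le1$, and Corollary \ref{cor} gives both bounds of \cite[Theorem 4]{WX} as printed. This includes $\kappa=1$, which is only a choice of units: multiplying $U$ and $\kappa$ by a positive constant leaves the actions unchanged and multiplies the regret by that constant.

In general units, the argument of \cite{WX} yields \eqref{eq:WX1} with $\kappa$ in place of $\theta$. This factor appears in the quantity $\delta_h^k$ of their Lemma 6, but it is lost when $\delta_h^k$ is summed in their Lemma 7, and so is missing from their theorem. As $\theta\le\kappa$, Corollary \ref{cor} implies the corrected theorem for every $\kappa$. We do not claim the uncorrected formulas when $\theta>1$.
\end{remark}

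\begin{remark}[Mixing the Two Rules]
One can also read \cite{WX} as collecting data with $\Sigma(\pi^k)$ while charging the regret of $\Gamma(\pi^k)$, a policy that is then never played. Corollary \ref{cor} holds under that reading too, by the short coupling in Appendix \ref{app}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
Draw $K$ independent samples for each $(h,s,a)$ in advance, and reveal the $i$-th at the $i$-th visit. This does not change the law of the interaction. For every $(h,s,a)$ and $n\in[K]$, apply Lemma \ref{lem:conc} with $\iota=\iota_2$ to the first $n$ samples: part (a) with $W=V^*_{h+1}$ at each $y\in\barY_h$, and part (b). All these bounds hold outside an event of probability at most $p/8+p/16$. We assume them in the next two steps.

\medskip\noindent\emph{Step 1: Optimism.} We claim that
\begin{equation}\label{eq:opt}
\hatV_h^k\ge V_h^*-(H+1-h)\kappa\epsilon_o\qquad\text{on }\calS\times\barY_h.
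\end{equation}
Equality holds at $H+1$. Suppose the claim holds at $h+1$. At a grid point, $\hatprob^n_h$ evaluates its argument only on the grid. So for a pair with $n\ge1$ visits, part (a) gives
\[
\hatprob^n_h\hatV^k_{h+1}+b\ \ge\ \hatprob^n_hV^*_{h+1}+b-(H-h)\kappa\epsilon_o\ \ge\ \prob_hV^*_{h+1}-(H+1-h)\kappa\epsilon_o.
\]
The right side is at most $B$, so it is a lower bound for $\hatQ^k_h$, also when $n=0$. Maximizing over actions proves \eqref{eq:opt}.

\medskip\noindent\emph{Step 2: Residuals along the trajectory.} Let $y_h^k$ be the unrounded cumulative reward in episode $k$, and put
\[
d_h^k=\hatV_h^k(s_h^k,y_h^k)-\prob_h\hatV^k_{h+1}(s_h^k,y_h^k,a_h^k),\qquad C=B\big(2\sqrt{\iota_2}+\sqrt S\big).
\]
Write $n=N_h^k(s_h^k,a_h^k)$. By Lemma \ref{lem:lip}, part (b) applies to $\hatV^k_{h+1}$. For $n\ge1$, it combines with \eqref{eq:greedy} and \eqref{eq:vi} to give
\[
d_h^k\le2\kappa\rho+b+(\hatprob^n_h-\prob_h)\hatV^k_{h+1}(s_h^k,y_h^k,a_h^k)\le C\sqrt{\frac2{n+1}}+\kappa(\epsilon_o+2\rho).
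\]
The final bound also holds for $n=0$, since $d_h^k\le B\le C$. A triple $(h,s,a)$ visited $m$ times contributes $\sum_{n<m}(n+1)^{-1/2}\le2\sqrt m$, and the $HSA$ visit counts add up to $T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\sum_{k,h}d_h^k\le2C\sqrt{2HSAT}+\kappa T(\epsilon_o+2\rho).
\end{equation}

\medskip\noindent\emph{Step 3: From residuals to regret.} Let $\calF_k$ be the history up to and including the choice of $s_1^k$ and $\pi^k$, and let $D_k=\sum_hd_h^k$. Whatever the data, $|D_k|\le HB$, and \eqref{eq:tel} with $W=\hatV^k$ states that
\[
\E[D_k|\calF_k]=\hatV_1^k(s_1^k,0)-V_1^{\tilde\pi^k}(s_1^k,0).
\]
The Azuma--Hoeffding bound for $(D_k)$ fails with probability at most $e^{-\iota_2}\le p/16$. Combining it with \eqref{eq:opt} and \eqref{eq:sum}, we obtain, with probability at least $1-p$,
\[
\Regret(K)\le\kappa T\epsilon_o+\sum_{k}\E[D_k|\calF_k]
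\le2C\sqrt{2HSAT}+B\sqrt{2HT\iota_2}+2\kappa T(\epsilon_o+\rho).
\]
The first two terms add up to at most $B\sqrt{HSAT}\,(5\sqrt{2\iota_2}+2\sqrt{2S})$. Since $B=H\kappa$, the theorem follows.
\end{proof}

\section{Conclusion}

Both upper bounds of Wu and Xu follow from the Lipschitz continuity of the functions that their algorithms compute. For the policies actually played, the proof needs no reward densities, and it shows that the regret does not grow polynomially as the grid is refined. It does not settle the optimal dependence on $H$ and $S$ when the reward laws are unknown.

\appendix
\section{Comparison of the Two Look-up Rules}\label{app}

This appendix is not used in Theorems \ref{thm:sim} and \ref{thm:regret}. It shows that playing one rule and charging the regret of the other adds at most $4HT\kappa(\lambda+\eta)\epsilon_o$, which both bounds of Corollary \ref{cor} absorb. The shift of the density is the idea behind \cite[Lemma 3]{WX}.

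\begin{proposition}
Under Assumption \ref{ass}, for every grid policy $\hat\pi$ and every $s\in\calS$,
\[
\big|V_1^{\Gamma(\hat\pi)}(s,0)-V_1^{\Sigma(\hat\pi)}(s,0)\big|\le4H^2\kappa(\lambda+\eta)\epsilon_o.
\]
\end{proposition}

\begin{proof}
We couple the two runs. Suppose they share $(s_h,z_h)$, and hence the action, and give them the same next state. Let $r$ be the reward in the $\Sigma$-run. In the $\Gamma$-run, let $r'$ be the reward and put $e=y_h-z_h$, so that $|e|\le\epsilon_o$.

Extended by zero, the reward density has total variation at most $\lambda+2\eta$ as a function on $\mathbb{R}$. Its $L^1$ distance from its translate by $e$ is therefore at most $(\lambda+2\eta)\epsilon_o$, and a maximal coupling gives $r=r'+e$ except with probability at most $(\lambda/2+\eta)\epsilon_o$. Also $r,r'\le1-\epsilon_o/2$ except with probability at most $\eta\epsilon_o$, and in that case both projections coincide with rounding to $\epsilon_o\mathbb{Z}$. When all of this holds, both runs have $z_{h+1}=z_h+\bar r$.

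The runs thus end with the same $z_{H+1}$ except with probability at most $2H(\lambda+\eta)\epsilon_o$. When they do, their total rewards differ by at most $2H\epsilon_o$. The expected utilities therefore differ by at most $2H(\lambda+\eta)\epsilon_oB+2H\kappa\epsilon_o$, and the claim follows from $\eta\ge1$.
\end{proof}

\end{document}
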